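# Structure-based Sybil Detection in Expander Networks via One-Shot Propagation and Random Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-based Sybil detection ranks the users of a social network by propagating a few labels with a local rule. Wang, Jia, Zhang, and Gong proposed the rule SybilSCAR-D, which re-injects the prior in every iteration, but they analyzed only a "weaker" version that injects it once. We ask whether that version is really weaker, and show that it can be stronger by a logarithmic factor. We assume that the $n$ benign users form an expander. Only benign labels are used, and they are sampled at random after the attacker has built its Sybil region and placed its $g$ attack edges.

First, suppose the one-shot rule is stopped at a random iteration. For $g\le n^{1-c}$, it accepts almost all benign users, weighted by degree, and only $O(g)$ Sybils in expectation. This order is optimal, and it removes the factor $\log n$ from the known guarantees for random-walk ranking. Second, consider any regular expander of fixed degree, at most $\sqrt n$ labels, and $n^{1-\beta}\le g\le n/\ln^2 n$ for a small constant $\beta$. One attack then gets $\Omega(g\log n)$ Sybils past SybilSCAR-D and personalized PageRank, for every number of iterations and every restart probability. Third, random stopping cannot simply be dropped. On regular expanders of large girth, with one label and $n^{0.9}\le g\le n/\ln^2 n$, an attacker who knows the stopping iteration gets $\Omega(g\sqrt{\log n})$ Sybils past the one-shot rule.

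## 1 Introduction

Social networks let anyone create accounts, so an attacker can control many fake users, called *Sybils*. Links from benign users to Sybils, called *attack edges*, are harder to obtain. Structure-based methods exploit this asymmetry, and their standard security measure is the number of Sybils accepted per attack edge.

For a fast-mixing benign region with $n$ nodes, SybilLimit [3] bounded this number by $O(\log n)$. The same logarithm appears in the guarantees for SybilRank [5], Íntegro [6], personalized PageRank [7], [8], and SybilSCAR [1]. It has a simple origin. Propagation takes about $\log n$ iterations, and in each one an attack edge can carry enough trust for one more Sybil.

Wang et al. [1] view such methods as iterated *local rules*. Their rule SybilSCAR-D replaces a node's score by its prior plus the average score of its neighbors. The repeated injection of the prior complicates the analysis, so they derive their guarantee for a "weaker" version, which uses the prior only at initialization. We call it the *one-shot rule*. To our knowledge, nobody has asked whether re-injection helps or hurts worst-case security.

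**Our work:** We show that it hurts. Throughout, the benign region is an expander, and random benign labels are drawn after the graph is fixed.

First, we show that the logarithm is not inherent in the one-shot rule. Enough trust for $\log n$ Sybils does cross each attack edge. However, a large Sybil cluster approaches the benign trust level slowly, while most benign nodes agree to within a polynomially small error. Such a cluster passes a sharp threshold only through a lucky choice of labels, and we prove that this luck is limited when summed over the iterations.

Second, we show that re-injection destroys this effect. It rewards nodes that receive trust early, and Sybils that pool their attack edges receive trust earlier than typical benign nodes.

Third, we show that an attacker who knows the number of iterations can concentrate its luck on the last one.

Our contributions are the following:

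- With random stopping, the one-shot rule accepts $O(g)$ Sybils in expectation for $g\le n^{1-c}$. The attack edges, Sybil region, degrees, and number of labels are arbitrary (Theorem 1).
- On regular expanders of fixed degree, with at most $\sqrt n$ labels and $n^{1-\beta}\le g\le n/\ln^2n$, one attack makes every re-injecting rule accept $\Omega(g\log n)$ Sybils (Theorem 2).
- On regular graphs of large girth, with one label and $n^{0.9}\le g\le n/\ln^2 n$, a known stopping iteration allows $\Omega(g\sqrt{\log n})$ accepted Sybils (Theorem 3).

## 2 Related Work

### 2.1 Structure-based Methods

**Admission protocols:** SybilGuard [2] and SybilLimit [3] accept $O(\sqrt n\log n)$ and $O(\log n)$ Sybils per attack edge. Gatekeeper [4] accepts $O(\log g)$ on random expanders, which is again of order $\log n$ when $g$ is a power of $n$. These protocols are decentralized and tolerate Sybils that deviate from the protocol. Our setting, like that of [1], is centralized.

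**Ranking methods:** SybilRank [5] and Íntegro [6] have $O(g\log n)$ guarantees for random attack edges. Wang et al. [1] state the bound $O(g\log|V|/d(S))$, where $d(S)$ is the average Sybil degree; we discuss it in Section 5.3. Alvisi et al. [7] connected Sybil defense to local graph clustering. Furutani et al. [10] compared propagation rules as graph filters.

The result closest to Theorem 1 is due to Zhu, Lattanzi, and Mirrokni [8]. They show that personalized PageRank from a random seed recovers a well-connected cluster with misclassified volume $O(g\,t_{\rm mix})$, whatever the rest of the graph is. Here $t_{\rm mix}$ is the mixing time of the cluster. For accepted Sybils, we replace the mixing time by the inverse spectral gap, provided $g\,t_{\rm mix}$ is polynomially smaller than the benign volume. In exchange we reject a larger, but still polynomially small, fraction of that volume. Theorem 2 shows that PageRank admits no such trade.

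### 2.2 Other Methods

Flow computations can improve the cut found by a random walk [9]. We study propagation rules only.

Our proofs draw on three earlier ideas. Oveis Gharan and Trevisan [12] proved exponential lower bounds on the probability that a walk stays in a set. Lemma 2 is a geometric-mean version, proved by an averaging argument like that of Alon, Hoory, and Linial [13]. Concave potentials for random walks go back at least to Lovász and Simonovits [14]. Finally, Farach-Colton et al. [11] discuss how personalized PageRank has a spike near its seed and is slightly too low elsewhere. The attack in Theorem 2 exploits this distortion.

## 3 Problem Definition

### 3.1 Structure-based Sybil Detection

Let $G=(V,E)$ be a finite simple undirected graph without isolated nodes. Its nodes are split into a benign set $B$ of size $n$ and a Sybil set $S$, joined by $g\ge1$ attack edges. A benign endpoint of an attack edge is a *victim*.

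A node $x$ has neighbor set $\Gamma_x$ and degree $d_x=a_x+b_x$. Here $a_x$ counts its attack edges and $b_x$ counts the edges inside its own region. We write

$$\operatorname{Vol}(X)=\sum_{x\in X}d_x,\qquad m=\sum_{v\in B}b_v,\qquad \pi(v)=b_v/m\quad(v\in B).$$

Let $P$ and $K$ be the transition matrices of simple random walk on $G$ and on $G[B]$.

**Definition 1 (Expander).** The benign region is a *$\lambda$-expander*, for $\lambda<1$, if every eigenvalue of $K$ except the top one lies in $[-\lambda,\lambda]$. We put $\gamma=1-\lambda^2$.

A constant $\gamma$ is equivalent to mixing within total variation distance $1/n$ in $O(\log n)$ steps.

### 3.2 Design Goals

A method assigns a trust score to every node and accepts the nodes that reach a threshold. We want the accepted set $A$ to make both $\pi(B\setminus A)$ and $\operatorname{Vol}(A\cap S)$ small. The latter bounds the number of accepted Sybils.

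The order $g$ is the best possible. Attach a pendant node to every node of a regular expander, and let $g\le n/4$ random pendant nodes be the Sybils. The benign region is still an expander. Given one label, the pendant nodes away from it are exchangeable. Hence any method that accepts almost all benign nodes accepts $\Omega(g)$ Sybils in expectation.

### 3.3 Threat Model

The attacker knows $G[B]$ and the detection method. It chooses the Sybil region and the attack edges arbitrarily. The service provider then draws $k\ge1$ labeled benign nodes $\ell_1,\dots,\ell_k$ independently from $\pi$. This models labels sampled from a snapshot of the network. We consider neither labeled Sybils nor label noise.

## 4 Design of the Local Rules

### 4.1 One-Shot and Re-injecting Rules

Define the trust vectors

$$h_0=\frac mk\sum_{i=1}^k\frac{\mathbf 1_{\ell_i}}{d_{\ell_i}},\qquad h_{t+1}=Ph_t. \tag{1}$$

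With one label, $-h_0$ is the residual prior $\hat{\mathbf q}$ of [1] up to a positive factor. With several labels, we give each the same total trust, as SybilRank does.

The one-shot rule is $\hat{\mathbf p}^{(t)}=P\hat{\mathbf p}^{(t-1)}$. It ranks nodes by $h_t$, which is also SybilRank's degree-normalized trust. SybilSCAR-D is $\hat{\mathbf p}^{(t)}=\hat{\mathbf q}+P\hat{\mathbf p}^{(t-1)}$, and it ranks nodes by $h_0+\dots+h_t$.

**Definition 2 (Re-injecting rule).** A *re-injecting rule* ranks nodes by $H=\sum_{t\ge0}c_th_t$, where $c_0\ge c_1\ge\dots\ge0$ is summable.

This covers SybilSCAR-D with any number of iterations. With $c_t=\alpha(1-\alpha)^t$, it covers degree-normalized personalized PageRank.

### 4.2 Random Stopping

**Algorithm 1** (parameters $T$ and $\epsilon$).

1. Draw the labels. Independently, draw $t$ uniformly from $\{T,\dots,2T-1\}$.
2. Compute $h_t$ by (1), and rank the nodes by it.
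3. Accept $A=\{x:h_t(x)\ge1-\epsilon\}$.

The ranking needs only $T$. The values of $m$ and $\epsilon$ serve to locate the cut in it.

## 5 Theoretical Analysis

We give the security guarantee first, then the two attacks, and finally the complexity.

### 5.1 Security Guarantee

**Theorem 1.** *Suppose the benign region is a $\lambda$-expander, $T\ge4\gamma^{-1}\ln m$ is an integer, and $\sqrt{3gT/m}\le\epsilon\le1/64$. For every attack and every $k\ge1$, Algorithm 1 satisfies*

$$\mathbb E\,\pi(B\setminus A)\le\frac{3gT}{m\epsilon}\le\epsilon,\qquad \mathbb E\operatorname{Vol}(A\cap S)\le g+\frac{3000\,g}{\gamma}+\frac{4gT}{\ln(1/\epsilon)}.$$

*Proof.* See Appendix A. ∎

Take $T=\lceil4\gamma^{-1}\ln m\rceil$ and $\epsilon=\sqrt{3gT/m}$. If $gT\le m^{1-c}$ for a constant $c>0$ and $m$ is large, the expected number of accepted Sybils is $O(g/(c\gamma))$. For constant $\gamma$, it is $O(g)$ when $g\le n^{1-c}$, and it is $o(g\log n)$ whenever $g=o(m/\log m)$.

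**Variants:** One may avoid drawing $t$ by accepting the nodes that pass the threshold in at least half of the iterations $T,\dots,2T-1$. This thresholds each node's median score, and by Markov's inequality both bounds at most double. One may also draw a single label uniformly from $B$. Both bounds then grow by at most the ratio of the average to the minimum degree of $G[B]$.

### 5.2 The Cost of Re-injection

**Theorem 2.** *Fix $d\ge3$, $\lambda<1$, and $\eta\in(0,1)$. There is $\beta>0$ such that the following holds for all large $n$. Let the benign region be a $d$-regular $\lambda$-expander, let $k\le\sqrt n$, and let $n^{1-\beta}\le g\le n/\ln^2n$. For any $g$ distinct victims, there is an attack with $g$ attack edges and at least $\beta g\ln n$ Sybils with this property.*

*With probability at least $1-\eta$ over the labels, there is a set $B'$ of at least $(1-\eta)n$ benign nodes such that*

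$$H(u)\ge H(v)\quad\text{for all }u\in S,\ v\in B',\text{ and all re-injecting rules }H.$$

*The inequality is strict unless $H(v)=0$.*

*Proof.* See Appendix B. ∎

On this event, a threshold that accepts more than $\eta n$ benign nodes accepts every Sybil. The conclusion holds for all re-injecting rules at once, so random stopping does not rescue SybilSCAR-D. For $g=\lceil n^{1-\beta}\rceil$ and one label, Theorems 1 and 2 separate the two rules of [1] by a factor of order $\log n$ on the same graph.

The order $g\log n$ is tight for SybilSCAR-D, by the classical argument of [5]. Stationarity gives

$$\mathbb E\sum_{u\in S}d_uh_t(u)\le\sum_{u\in S}d_uP^t(u,B)\le gt. \tag{2}$$

Take $T=\lceil4\gamma^{-1}\ln m\rceil$ and accept the nodes with $\sum_{t<2T}h_t\ge T/2$. By (2), the expected accepted Sybil volume is at most $4gT$. By Lemma 1 in Appendix A, the expected rejected $\pi$-mass is at most $6gT/m$.

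### 5.3 The Cost of a Known Stopping Iteration

**Theorem 3.** *Fix $d\ge3$, $C_0\ge2$, and $\eta\in(0,1)$, and put $\Lambda=\log_{d-1}n$. Let the benign region be $d$-regular with girth at least $0.6\Lambda$. Let $k=1$, $n^{0.9}\le g\le n/\ln^2n$, and $2\Lambda\le t\le C_0\Lambda$.*

*There is a randomized attack, depending on $t$ but not on the label, such that for every label the following holds with probability $1-o(1)$. The attack uses at most $g$ attack edges, and $\Omega(g\sqrt{\log n})$ Sybils have larger $h_t$ than at least $(1-\eta)n$ benign nodes.*

*Proof.* See Appendix C. ∎

The non-bipartite Ramanujan graphs of [15] are expanders with girth at least $\frac23\Lambda$. On them, Theorem 3 applies to each single iteration in the window used after Theorem 1.

The attack picks its victims at random, as in the model of [1]. It can also attach a clique of polynomial size at distance more than $t$ from $B$. This changes no existing score and raises the average Sybil degree above $n^2$. Hence no bound of the form $O(g\log|V|/d(S))$ holds for arbitrary Sybil regions. The valid dependence on degrees is the one in Theorem 1, which bounds the total degree of the *accepted* Sybils.

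**Table 1.** Accepted Sybils on expanders. The lower bounds hold under the hypotheses of the stated theorems.

| Method | Upper bound | Lower bound |
|---|---|---|
| SybilLimit [3] | $O(g\log n)$ | |
| Gatekeeper [4], random expanders | $O(g\log g)$ | |
| Personalized PageRank | $O(g\log n)$ [8] | $\Omega(g\log n)$, Theorem 2 |
| SybilSCAR-D | $O(g\log n)$, by (2) | $\Omega(g\log n)$, Theorem 2 |
| One-shot, known $t$ | $O(g\log n)$, by (2) | $\Omega(g\sqrt{\log n})$, Theorem 3 |
| One-shot, random $t$, $g\le n^{1-c}$ | $O(g)$, Theorem 1 | $\Omega(g)$ |

### 5.4 Complexity Analysis

Algorithm 1 uses $O(|E|)$ space and $O(T|E|)$ time. As in SybilRank and SybilSCAR, it keeps one score per node and no messages on edges.

## 6 Conclusion and Future Work

With an expanding benign region and random benign labels, the "weaker" version of SybilSCAR-D has the better worst-case guarantee. Stopped at random, it accepts a constant number of Sybils per attack edge for $g\le n^{1-c}$, which no re-injecting rule achieves throughout that range. Our constants are not optimized, and we make no claim about accuracy on real networks.

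Open directions include 1) closing the gap between $\sqrt{\log n}$ and $\log n$ for a known stopping iteration; 2) finding the exact order when $g=n^{1-o(1)}$; and 3) handling labeled Sybils, label noise, and attackers who see the labels.

## Appendix A: Proof of Theorem 1

**Overview:** Lemma 1 handles the benign nodes. We then give each Sybil a budget $\ln(1/R)$, where $R$ is the probability that a walk from it stays in $S$ for $2T$ steps. Lemma 2 bounds the total budget. Lemmas 3 and 4 show that a Sybil's budget bounds the expected number of iterations in which it is accepted.

**Notations:** Norms, $\mathbb E_\pi$, and $\operatorname{Var}_\pi$ refer to $L^2(B,\pi)$. Let $(X_t)$ be the random walk on $G$. For $u\in S$, put $R_t(u)=\Pr_u(X_0,\dots,X_t\in S)$.

**Lemma 1.** *If $4\gamma^{-1}\ln m\le T\le t<2T$, then $\mathbb E\,\mathbb E_\pi(1-h_t)_+\le3gT/m$.*

*Proof.* By convexity it suffices to treat one label $\ell$. Put $\kappa(v,\ell)=K^t(v,\ell)/\pi(\ell)$. The spectral decomposition gives $|\kappa-1|\le m\lambda^t\le me^{-\gamma t/2}\le1/m$.

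Let $\kappa'(v,\ell)=m\sum\prod_{j=0}^td_{x_j}^{-1}$, where the sum is over the $t$-step walks from $v$ to $\ell$ inside $B$. Then $\kappa'\le\kappa$ and $\kappa'(v,\ell)\le h_t(v)$. If $(Y_j)$ is the stationary walk on $G[B]$, then

$$\mathbb E_{\pi\times\pi}(\kappa-\kappa')=1-\mathbb E\prod_{j=0}^t\frac{b_{Y_j}}{d_{Y_j}}\le(t+1)\sum_{v\in B}\pi(v)\frac{a_v}{d_v}\le\frac{2gT}m.$$

The claim follows from $(1-h_t)_+\le|1-\kappa|+(\kappa-\kappa')$. ∎

**Lemma 2.** *For all $t\ge0$, $\displaystyle\sum_{u\in S:\,b_u>0}b_u\ln\frac1{R_t(u)}\le gt$.*

*Proof.* If $b_u>0$, then $R_t(u)>0$ for all $t$, and

$$R_{t+1}(u)=\frac{b_u}{d_u}\cdot\frac1{b_u}\sum_{y\in\Gamma_u\cap S}R_t(y).$$

Jensen's inequality and $b_u\ln(d_u/b_u)\le a_u$ give

$$b_u\ln\frac1{R_{t+1}(u)}\le a_u+\sum_{y\in\Gamma_u\cap S}\ln\frac1{R_t(y)}.$$

Sum over $u$. Each $y$ appears $b_y$ times on the right, so the total grows by at most $g$ per step. It starts at zero. ∎

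**Lemma 3.** *Let $f_t:V\to[0,\infty)$ satisfy $f_{t+1}\ge Pf_t$. For $M>0$, put $\chi(z)=M^2-(M-z)_+^2$ and*

$$\Phi_t=\frac1m\sum_{x\in V}d_x\chi(f_t(x)),\qquad\Psi_t=\mathbb E_\pi\chi(f_t),\qquad Q_t=\operatorname{Var}_\pi\min(f_t,M).$$

*Then*

$$\gamma Q_t\le\Phi_{t+1}-\Phi_t, \tag{3}$$

$$\gamma Q_t\le\Psi_{t+1}-\Psi_t+gM^2/m. \tag{4}$$

*Proof.* On $[0,\infty)$, the function $\chi$ is concave and nondecreasing, and $0\le\chi(z)\le\min(M^2,2Mz)$. Let $w=(M-f_t)_+$ on $B$. We have $(M-Kf_t)_+\le Kw$ and $\|Kw\|^2\le\|w\|^2-\gamma Q_t$. Therefore

$$\mathbb E_\pi\chi(Kf_t)\ge\Psi_t+\gamma Q_t. \tag{5}$$

By concavity, for $v\in B$ and $x\in S$,

$$d_v\chi(f_{t+1}(v))\ge b_v\chi(Kf_t(v))+\sum_{y\in\Gamma_v\cap S}\chi(f_t(y)),\qquad d_x\chi(f_{t+1}(x))\ge\sum_{y\in\Gamma_x}\chi(f_t(y)).$$

Summing over all nodes and using (5) gives (3). Summing over $B$ alone gives (4), because the left sides then total at most $m\Psi_{t+1}+gM^2$. ∎

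**Lemma 4.** *Assume the hypotheses of Theorem 1. Let $u\in S$ have $R:=R_{2T}(u)\ge8\epsilon$, and let $\alpha_t=\Pr(h_t(u)\ge1-\epsilon)$ over the labels. Then*

$$\sum_{t<2T}\alpha_t\le\frac{1500}\gamma\ln\frac1R.$$

*Proof.* Define

$$f_t(x)=\frac m{d_x}\Pr\nolimits_u(X_t=x\text{ and }X_j\in B\text{ for some }j\le t).$$

Then $f_{t+1}\ge Pf_t$ and $h_t(u)=\frac1k\sum_if_t(\ell_i)$. For $t\le2T$ we also have $\frac1m\sum_xd_xf_t(x)\le1-R$.

For a scale $s\in(0,1]$, apply Lemma 3 with $M=1+ks$, and mark its quantities with a superscript $s$. Put $w_t^s=(M-f_t)_+$ on $B$, and define the deficit

$$D_t^s=1-\mathbb E_\pi\min(f_t,M)\ \ge\ 1-\mathbb E_\pi f_t\ \ge\ R.$$

We have $\mathbb E_\pi w_t^s=ks+D_t^s$. Together with $\chi(z)\le2Mz$, this gives

$$M^2-\Psi_t^s=\|w_t^s\|^2=(ks+D_t^s)^2+Q_t^s, \tag{6}$$

$$0\le\Phi_t^s-\Psi_t^s\le2M(1-\mathbb E_\pi f_t)\le2MD_t^s. \tag{7}$$

*Step 1: acceptance requires variance.* We claim that

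$$s\ge4\epsilon\ \text{ and }\ D_t^s\ge s/2\quad\Longrightarrow\quad\alpha_t\le\frac{17Q_t^s}{ks^2}. \tag{8}$$

Chebyshev's inequality gives $\pi(f_t\ge M)=\pi(w_t^s=0)\le Q_t^s/(ks)^2$. So some label has $f_t\ge M$ with probability at most $Q_t^s/(ks^2)$.

If no label does, $h_t(u)$ equals the sample mean of $\min(f_t,M)$. That sample mean has expectation at most $1-s/2$ and variance $Q_t^s/k$. It reaches $1-\epsilon\ge1-s/4$ with probability at most $16Q_t^s/(ks^2)$. This proves (8).

*Step 2: the case $R\ge1/2$.* Use (8) with $s=1$. By (3),

$$\sum_{t<2T}\alpha_t\le\frac{17\,\Phi^1_{2T}}{\gamma k}\le\frac{34(k+1)(1-R)}{\gamma k}\le\frac{68}\gamma\ln\frac1R.$$

From now on, assume $R<1/2$.

*Step 3: a scale for each iteration.* Call $s$ *admissible* at time $t$ if $\|w_t^s\|\le(k+1)s$. The scale $1$ is always admissible. By (6), an admissible scale satisfies $s\ge D_t^s\ge R$. Let $s(t)$ be the smallest admissible scale in $\{1,\frac12,\frac14,\dots\}$. We claim that, with $s=s(t)$,

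$$\alpha_t\le\frac{68Q_t^s}{ks^2}. \tag{9}$$

We may assume $Q_t^s\le ks^2/68$. The function $w_t^{s/2}=(w_t^s-ks/2)_+$ is a 1-Lipschitz image of $w_t^s$, so $Q_t^{s/2}\le Q_t^s$. Since $s/2$ is not admissible, (6) gives

$$\Big(\frac{ks}2+D_t^{s/2}\Big)^2>\frac{(k+1)^2s^2}4-\frac{ks^2}{68}\ge\frac{(k+\frac12)^2s^2}4.$$

Thus $D_t^{s/2}\ge s/4$. Also $s/2\ge R/2\ge4\epsilon$. Applying (8) at scale $s/2$ proves (9).

*Step 4: each scale contributes $O(1/\gamma)$.* Fix a scale $s$ that occurs. Let $t_1$ and $t_2$ be the first and last times below $2T$ with $s(t)=s$. By (6) and admissibility at $t_1$,

$$\Psi^s_{t_2}-\Psi^s_{t_1}\le(k+1)^2s^2-k^2s^2\le3ks^2.$$

If $ks\le1$, then $M\le2$. Since $8gT/m\le3\epsilon^2\le s^2$, inequality (4) gives

$$\gamma\sum_{t_1\le t<t_2}Q_t^s\le3ks^2+8gT/m\le4ks^2.$$

If $ks>1$, then $M\le2ks$. We use (3), (7), and $D_{t_2}^s\le s$:

$$\gamma\sum_{t_1\le t<t_2}Q_t^s\le3ks^2+2Ms\le7ks^2.$$

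By (9) and $\alpha_{t_2}\le1$, the times with $s(t)=s$ contribute at most $1+476/\gamma\le477/\gamma$ to $\sum_t\alpha_t$. At most $1+\log_2(1/R)\le3\ln(1/R)$ scales occur, and the lemma follows. ∎

**Security guarantee:** The bound on $\pi(B\setminus A)$ follows from Lemma 1 and Markov's inequality.

Now take $u\in S$ with $b_u>0$. If $R_{2T}(u)<8\epsilon\le\sqrt\epsilon$, then $2\ln(1/R_{2T}(u))\ge\ln(1/\epsilon)$. Otherwise Lemma 4 applies. In both cases,

$$\Pr(u\in A)\le\Big(\frac{1500}{\gamma T}+\frac2{\ln(1/\epsilon)}\Big)\ln\frac1{R_{2T}(u)}.$$

Finally, $\operatorname{Vol}(A\cap S)\le g+\sum_{u\in A\cap S}b_u$. Taking expectations and applying Lemma 2 at time $2T$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

**Overview:** The attacker pools all attack edges at one hub. Summed over all iterations, the Sybils fall short of the stationary trust by $O(\beta\ln n)$, and most benign nodes exceed it by $O(\beta\ln n)$. However, the Sybils have a head start of order $\ln n$.

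**Notations:** Implicit constants depend only on $d$ and $\lambda$, and $n$ is large in terms of $\beta$ and $\eta$.

A Sybil hub $z$ is joined to the $g$ victims and to $N=2\lceil\beta g\ln n\rceil$ other Sybils, which are matched in pairs by edges. Put $\tau=N/g$, so $1\le\tau\le3\beta\ln n$. The total volume is $m'=m+2g+3N=(1+o(1))m$. Let $\pi'(x)=d_x/m'$. We rescale trust to $\rho_t=(m'/m)h_t$, which is a probability density with respect to $\pi'$.

**Spectrum:** The walk on $G[S]$ has the simple eigenvalue $1$, and its other eigenvalues are $\pm\frac12$. Every node has $b_x\ge d_x/2$. Put $\mu=\frac12(1+\max(\lambda,\frac12))$. Discarding the attack edges gives

$$\sum_{xy\in E}(\phi(x)\pm\phi(y))^2\ge(1-\mu)\sum_xd_x\phi(x)^2.$$

With the plus sign this holds for every $\phi$. With the minus sign it holds when $\phi$ has $b$-weighted mean zero on each region. By the Courant–Fischer theorem, all eigenvalues of $P$ are at least $-\mu$, and all but the top two are at most $\mu$.

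Next let $\phi$ have mean zero on $B$, and put $\mathcal E=\sum_{xy\in E}(\phi(x)-\phi(y))^2$. In turn we obtain

$$\sum_B\phi^2=O(\mathcal E),\qquad g\phi(z)^2\le2\mathcal E+2\sum_B\phi^2,\qquad\sum_{S\setminus\{z\}}\phi^2\le2\mathcal E+2N\phi(z)^2.$$

Hence $\sum_xd_x\phi(x)^2=O(\tau\mathcal E)$. The second eigenvalue $\lambda_2$ of $P$ therefore satisfies $1-|\lambda_2|=\Omega(1/\tau)$.

**Mixing:** Let $\psi$ be the second eigenfunction, normalized in $L^2(\pi')$. The density $\kappa_t(x,\cdot)=P^t(x,\cdot)/\pi'$ decomposes as

$$\kappa_t(x,\cdot)=1+\lambda_2^t\psi(x)\psi+e_t,\qquad\|e_t\|_{L^1(\pi')}\le\mu^t\sqrt{m'/d_x}.$$

Let $t_x$ be the first time at which the last bound is at most $1$. At that time the middle term has $L^1(\pi')$ norm at most $3$, and afterwards it shrinks by $|\lambda_2|$ per step.

Since $\rho_t(x)=\frac1k\sum_i\kappa_t(x,\ell_i)$ and $\pi\le2\pi'$ on $B$, we have $\mathbb E|\rho_t(x)-1|\le2\|\kappa_t(x,\cdot)-1\|_{L^1(\pi')}\le4$. It follows that

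$$\mathbb E\sum_{t\ge t_x}|\rho_t(x)-1|=O(\tau)=O(\beta\ln n). \tag{10}$$

**Shortfall of the Sybils:** Since $d_z\ge n^{1-\beta}$, we have $t_z=O(\beta\ln n)$. Thus $\mathbb E\sum_{t\ge0}|\rho_t(z)-1|=O(\beta\ln n)$.

Every other Sybil $u$ has $\rho_0(u)=0$ and $\rho_{t+1}(u)=\frac12(\rho_t(u)+\rho_t(z))$. Its total shortfall therefore exceeds the hub's by at most $2$. Hence

$$\Delta:=\max_{u\in S}\sum_{t\ge0}(1-\rho_t(u))_+\quad\text{satisfies}\quad\mathbb E\Delta=O(\beta\ln n). \tag{11}$$

**Excess of the benign nodes:** Put $\Theta_v=\sum_{t\ge0}(\rho_t(v)-1)_+$ and $t^*=\max_xt_x=O(\ln n)$. Apply (3) to $\rho_t$ with $M=\sqrt{\ln n}$. For every choice of labels,

$$\sum_tQ_t\le4M/\gamma,\qquad\mathbb E_\pi\min(\rho_t,M)\le m'/m=1+o(1).$$

By Chebyshev's inequality, the fraction of benign nodes at which $\rho_t$ ever reaches $M$ is $O(1/M)=o(1)$. By Cauchy–Schwarz,

$$\sum_{t<t^*}\mathbb E_\pi(\min(\rho_t,M)-1)_+\le t^*\Big(\frac{m'}m-1\Big)+\sqrt{\frac{4Mt^*}\gamma}=o(\ln n).$$

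The times $t\ge t^*$ are covered by (10).

Let $r=\lfloor\frac14\log_dn\rfloor$, and take $\beta$ small in terms of $d,\lambda,\eta$. By these bounds, (11), and Markov's inequality, the following holds with probability at least $1-\eta$:

$$\Delta\le r/4,\quad\text{and}\quad\Theta_v\le r/4\text{ for all but }\eta n/2\text{ benign nodes }v. \tag{12}$$

**The head start:** At most $kd^{r+1}=o(n)$ nodes lie within distance $r$ of a label in $G[B]$. Let $\theta_v$ be the probability that the walk from $v$ visits $z$ by time $r$. A walk started from $\pi$ and killed at $z$ has law at most $\pi$ at every step. So $\mathbb E_\pi\theta_v\le rg/m=o(1)$.

Let $B'$ consist of the benign nodes $v$ that are farther than $r$ from all labels in $G[B]$ and satisfy $\theta_v\le\frac14$ and $\Theta_v\le r/4$. On the event (12), $|B'|\ge(1-\eta)n$.

Write $U_j=\sum_{t\le j}\rho_t$, with $U_{-1}=0$. Take $u\in S$ and $v\in B'$. For $j\le r$, a walk from $v$ can reach a label within $j$ steps only through $z$. The Markov property gives $U_j(v)\le\theta_vU_{j-1}(z)$. We also have $U_j(u)\ge\frac12U_{j-1}(z)$. Therefore

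$$U_j(v)\le\tfrac12U_j(u)\qquad(j\le r).$$

For $j>r$,

$$U_j(u)-U_j(v)\ge\tfrac12U_r(u)+\sum_{r<t\le j}(\rho_t(u)-\rho_t(v))\ge\frac{r+1}2-\Delta-\Theta_v>0.$$

So $U_j(u)\ge U_j(v)$ for every $j$, strictly unless $U_j(v)=0$. A re-injecting score is a positive multiple of $\sum_j(c_j-c_{j+1})U_j$, whose coefficients are nonnegative. The theorem follows. ∎

## Appendix C: Proof of Theorem 3

**Overview:** A victim close to the label receives much trust, and receives it early. The attacker delays this trust and then spreads it through a tree that grows at the same rate as the benign region. Larger amounts have more time to spread, so $\Omega(\log n)$ different distances all produce the same Sybil score at iteration $t$. Fluctuations in the travel time cost a factor $\sqrt{\log n}$.

**Notations:** Implicit constants depend on $d$, $C_0$, and $\eta$. Put

$$\nu=\frac{d-2}d\ge\frac13,\qquad\omega=\lceil3C_0\rceil,\qquad D=\Big\lfloor\frac{t-\Lambda/(3\nu)}\omega\Big\rfloor.$$

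Then $D=\Theta(\log n)$ and $2^D\le n^{1/3}$. The *weight* of a walk $x_0,\dots,x_j$ is $\prod_{i=0}^jd_{x_i}^{-1}$. Thus $h_t(u)$ is $m$ times the total weight of the $t$-step walks from the label $\ell$ to $u$.

**The gadget:** Let $J$ be a multiple of $\omega-2$, to be chosen below.

- Level $0$ is a root $z$, joined to one victim and to the $J$ nodes of level $1$.
- In levels $1,\dots,D-1$, each node has one parent and two children. Each of these levels is also partitioned into cliques of size $\omega-2$, so its nodes have degree $\omega$.
- From level $D$ on, each node has one parent and $d-1$ children, down to leaves at level $D+2t+1$.

Level $D+i$ has $N_i=J2^{D-1}(d-1)^i$ nodes.

**Timing:** The level of a walk in the gadget is a Markov chain. Start it at level $1$. Let $\sigma(L)$ be the probability that it avoids level $0$ and is at level $D+L$ after $t-2$ steps. This does not depend on $J$.

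In levels $1,\dots,D-1$, the increments are $+1$ and $-1$ with probabilities $2/\omega$ and $1/\omega$, and $0$ otherwise. A walk with such independent increments never goes below its start with probability $\frac12$. By Kolmogorov's inequality, it stays within $2\sqrt t$ of its mean for $t$ steps with probability at least $\frac34$. So with probability at least $\frac14$, the chain reaches level $D$ at time $\omega D+O(\sqrt t)$ without visiting level $0$.

The same argument applies from level $D$, where the drift is $\nu$ and the probability of never going below $D$ is at least $\frac12$. With probability at least $\frac1{16}$, the chain therefore avoids $0$ and ends at level $D+\Lambda/3+O(\sqrt t)$. By the pigeonhole principle, some $L^*=\Lambda/3+O(\sqrt t)$ has

$$\sigma(L^*)=\Omega(1/\sqrt t).$$

Let $J$ be the largest multiple of $\omega-2$ with

$$N_{L^*}\le\frac{\eta\,n\,\sigma(L^*)}{16(d+1)}.$$

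Since $2^D(d-1)^{L^*}\le n^{2/3+o(1)}$, we have $J>0$ and $N_{L^*}=\Omega(n/\sqrt t)$.

**Weights on a tree:** First attach the gadget to a node $v$ of the infinite $d$-regular tree. Let $\ell$ be at distance $r$ from $v$. Let $u$ lie in level $D+i$, where $i\le t$, and let $x$ be its ancestor in level $D$. Consider the $t$-step walks from $\ell$ to $u$ that, on first reaching $v$, step to $z$, then step to level $1$, and never return to $z$.

Cut each such walk at its first visit to $v$ and its last visit to $x$, and assign both cut nodes to the middle piece. Let $F(\zeta)$ be the generating function of the first-passage time to a fixed neighbor in the $d$-regular tree. Counted by weight and length:

- The first pieces have generating function $F^r$.
- The last pieces, reversed, have generating function $F^i$ up to degree $t$.
- The middle pieces have a generating function $\Xi$ that does not depend on $x$. To see this, reverse them and use that the level is a Markov chain.

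The total weight is thus the coefficient of $\zeta^t$ in $F^{r+i}\Xi$. It depends only on $r+i$, and we denote it by $W(r+i)$. Taking $r=0$ and summing over level $D+L^*$ gives

$$dN_{L^*}W(L^*)=\frac1{d+1}\cdot\frac J{J+1}\,\sigma(L^*). \tag{13}$$

Since $m=dn$, our choice of $J$ gives $mW(L^*)\ge8/\eta$.

**Weights in the benign region:** Let $0.15\Lambda\le r\le0.2\Lambda$, $i=L^*-r$, and $r_0=\lfloor\Lambda/4\rfloor$. Discard the walks whose first piece reaches distance $r_0$ from $v$.

These first pieces have total weight at most $(d-1)^{-r_0}$, the probability of ever hitting $v$ from that distance. The continuations from $v$ to $u$ of any given length have total weight at most $1/(dN_i)$, because this weight is the same for all $u$ in the level. By (13), the discarded weight is at most

$$\frac{(d-1)^{r-r_0}}{dN_{L^*}}=o(W(L^*)).$$

So weight at least $W(L^*)/2$ remains. By the girth assumption, balls of radius $r_0$ in $G[B]$ are trees. The remaining walks therefore exist in $G$ for every victim $v$ at distance $r$ from $\ell$. Each keeps its weight unless its first piece meets another victim.

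**The attack:** Make each benign node a victim independently with probability $\xi=g/(2n)$, and give each victim its own gadget. With probability $1-o(1)$, there are at most $g$ attack edges.

Condition on $v$ being a victim at a distance $r$ in the range above. Each remaining walk meets another victim with probability at most $\xi t=o(1)$. By Markov's inequality, with probability at least $1-2\xi t$, at least half of the remaining weight is unaffected. In that case call $v$ *good*. In the gadget of a good victim, all $N_{L^*-r}$ nodes of level $D+L^*-r$ have

$$h_t\ge mW(L^*)/4\ge2/\eta.$$

Let $Z_r$ be the number of victims at distance $r$ from $\ell$. It is binomial with mean $\xi d(d-1)^{r-1}\ge n^{0.05}/2$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ every $Z_r$ in the range is at least half its mean. Then $Z=\sum_rZ_rN_{L^*-r}$ is at least half of

$$\mathbb EZ=\sum_r\frac{\xi d}{d-1}N_{L^*}=\Omega\Big(\Lambda\cdot\frac gn\cdot\frac n{\sqrt t}\Big)=\Omega(g\sqrt{\log n}).$$

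Victims that are not good contribute at most $2\xi t\,\mathbb EZ$ in expectation, and so at most $\frac14\mathbb EZ$ with probability $1-o(1)$. Hence, with probability $1-o(1)$, there are $\Omega(g\sqrt{\log n})$ Sybils with $h_t\ge2/\eta$.

Finally, $\sum_xd_xh_t(x)=dn$, so at most $\eta n/2$ benign nodes have $h_t\ge2/\eta$. ∎
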